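# A variable-precision derivative-free Levenberg-Marquardt method with nearly optimal local evaluation cost for linear inequality constrained nonlinear systems under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A derivative-free Levenberg-Marquardt method is given for nonlinear systems in $n$ unknowns under linear inequality constraints. It uses only approximate function values, taken at strictly feasible points. If the Jacobian is locally Lipschitz and the residual provides a local error bound on the feasible set, the method converges locally with arbitrarily high prescribed Q-order. This improves the orders $3/2$ and $2$ that Wang and Zhu obtained from exact values under further hypotheses.

Suppose that a function value with $\beta$ correct binary digits costs $\beta^\alpha$, and that other operations are free. From a starting point near a solution, the whole run to residual $\varepsilon$ then costs at most as much as $2\log_2 n+O(1)$ evaluations of accuracy $\varepsilon$ if $\alpha=1$. The bound is $O(1)$ if $\alpha>1$ and $O(n^{1-\alpha})$ if $0<\alpha<1$. For small $\varepsilon$, no deterministic method does better in the worst case, apart from the additive constant in the first bound and constant factors in the others. In the worst case over polyhedra, this is already true for two equations.

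*Keywords:* derivative-free optimization, Levenberg-Marquardt method, inexact function values, local error bound, evaluation complexity

*MSC:* 65H10, 65K05, 65Y20, 90C56

## 1. Introduction

The problem studied in this paper is

$$(P)\qquad F(x)=0,\qquad x\in\Omega=\{x\in\mathbf R^n\mid Ax\ge b\},$$

where $F$ takes values in $\mathbf R^q$ and $\operatorname{int}(\Omega)\neq\emptyset$. Solutions may be nonisolated and may lie on the boundary. No derivatives are available, and even the values of $F$ are known only approximately. A *call* at a point $x$ with tolerance $\sigma\in(0,1]$ returns a vector $\tilde F(x,\sigma)$ such that

$$\|\tilde F(x,\sigma)-F(x)\|\le\sigma. \tag{1.1}$$

The error is otherwise arbitrary and may change from call to call. This situation arises when $F$ is computed by an inner iteration or in multiple precision, and accurate values are then more expensive than rough ones. We put $\beta(\sigma)=\log_2(1/\sigma)$ and, for $\alpha>0$, define the *work* of a run by

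$$W_\alpha=\sum_{\text{calls}}\beta(\sigma)^\alpha .$$

Thus $W_1$ is the total number of digits requested.

Yamashita and Fukushima [17] proved quadratic convergence of the Levenberg-Marquardt method under a local error bound. Kanzow, Yamashita and Fukushima [13] allowed convex constraints, and Behling and Fischer [1] analyzed inexactly solved constrained subproblems. Fan [10] obtained Q-order $m+1$ without constraints by using each exact Jacobian $m$ times. Zhang and Conn [18] proved quadratic convergence of an unconstrained derivative-free method for zero residual problems.

For $(P)$, Wang and Zhu [16] proposed a derivative-free affine scaling method based on exact function values. Their Theorem 5.7 gives an order of at most $3/2$, assuming an error bound, convergence to the solution set, and a bound on the scaled displacement to the nearest solution. Their Theorem 5.9 gives order two under additional conditions on the generated matrices and steps.

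Values of adjustable accuracy were used for least squares by Bellavia, Gratton and Riccietti [2] and, without derivatives, by Ehrhardt and Roberts [9]. Brent [3] compared root-finding methods by the ratio of their total work to that of one evaluation at the final accuracy, and we adopt this measure. The recent lower bounds of Colbrook [8] and Castro Marín [7] count exact evaluations in methods without memory. To our knowledge, the optimal dependence of Brent's ratio on $n$ has not been determined, even for unconstrained nonsingular systems. For $\alpha=1$, a quadratically convergent finite-difference method has a ratio of order $n$, and plain reuse of the difference Jacobian gives order $\sqrt n$ (Remark 4).

Assuming only a locally Lipschitz Jacobian and a local error bound on $\Omega$, we prove the following.

* For every power of two $M\ge2$, our method converges locally with Q-order at least $M$ (Theorem 5.2).
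* From a starting point near a solution, it reaches $\|F(x)\|\le\varepsilon$ with $W_1\le(2\log_2n+O(1))\beta(\varepsilon)$. For $\alpha>1$ the bound on the work does not depend on $n$ (Theorem 5.3).
* For $n,q\ge2$ and small $\varepsilon$, every deterministic method needs $W_1\ge(2\log_2n-7)\beta(\varepsilon)$ on some such problem. The bounds for $\alpha\ne1$ are optimal up to factors depending only on $\alpha$ (Theorem 6.2).

Only calls of $F$ are charged. As in [1, 13], our subproblems are convex quadratic programs, whereas those of [16] are linear systems.

The saving comes from not evaluating most residuals. Each is obtained from an earlier residual by a low-precision difference quotient along a magnified step.

Several ingredients are borrowed. Reuse of a Jacobian is due to Shamanskii [15], and directional differences are standard in Jacobian-free methods [5]. The dyadic pattern of precisions is that of Kiełbasiński's iterative refinement for linear systems [14] and of relaxed power series arithmetic [12], indexed here as in Fenwick [11]. The lower bound uses an adversary in the tradition of Brent, Winograd and Wolfe [4], and its last step is the interval-splitting argument of de Bruijn and Erdős [6].

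Section 2 describes the models, and Section 3 states the algorithm. Global and local convergence are proved in Sections 4 and 5. Section 6 contains the lower bound.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $B(x,\Delta)$ is a closed ball, and $e_1,\dots,e_n$ are the coordinate vectors. $X^*$ is the solution set of $(P)$. For an integer $j\ge1$, $r(j)$ is the largest power of two that divides $j$.

## 2. Model properties

The following assumption is in force in Sections 2–5.

**Assumption 2.1** $F$ is continuously differentiable on an open set containing $\Omega$, and $F'$ is Lipschitz continuous on bounded subsets of $\Omega$.

Fix a ball $B(c,\rho)\subset\operatorname{int}(\Omega)$ with $\rho>0$. For $x\in\Omega$ and $0<h<1$, put $z=x+h(c-x)$ and

$$D_{x,h}(d)=\frac{\|d\|}{h\rho}\left[\tilde F\Big(z+h\rho\frac{d}{\|d\|},\,h^2\Big)-\tilde F(z,h^2)\right],\qquad D_{x,h}(0)=0. \tag{2.1}$$

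The base value $\tilde F(z,h^2)$ is computed once for each pair $(x,h)$. The tolerance in (2.1) does not depend on the length of $d$. The matrix

$$J(x,h)=\big(D_{x,h}(e_1),\dots,D_{x,h}(e_n)\big)$$

is the Jacobian of a linear model that interpolates $n+1$ approximate values.

**Lemma 2.1** The points used in (2.1) lie in $\operatorname{int}(\Omega)$. If $F'$ has Lipschitz constant $L$ on $\Omega\cap B(x,h(\|c-x\|+\rho))$, then

$$\|D_{x,h}(d)-F'(x)d\|\le\kappa_e h\|d\|,\qquad \|J(x,h)-F'(x)\|\le\sqrt n\,\kappa_e h,$$

where $\kappa_e=L(\|c-x\|+\rho)+2/\rho$.

**Proof** By convexity, $B(z,h\rho)=(1-h)x+hB(c,\rho)\subset\operatorname{int}(\Omega)$. With exact values, (2.1) is the average of $F'(\cdot)d$ over a segment whose points are within $h(\|c-x\|+\rho)$ of $x$. The two evaluation errors add at most $2h\|d\|/\rho$. This proves the first estimate, and the second follows column by column. $\square$

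Given $y\in\Omega$, a vector $v$, a matrix $J$ and numbers $\mu,\eta>0$, let

$$\psi(d)=\|v+Jd\|^2+\mu\|d\|^2 .$$

We call $d$ an *inexact Levenberg-Marquardt step from $y$ with data $(v,J,\mu,\eta)$* if

$$y+d\in\operatorname{int}(\Omega),\qquad \psi(d)\le\min_{y+s\in\Omega}\psi(s)+\eta^2. \tag{2.2}$$

Such a step exists because $\operatorname{int}(\Omega)$ is dense in $\Omega$. Computing it requires no call.

We also need a rough estimate $\phi(x)$ of $\|F(x)\|$. Given a target $\varepsilon\in[0,1/2]$, compute $v=\tilde F(x,\sigma)$ for $\sigma=\max\{2^{-2^i},\varepsilon/3\}$, $i=0,1,\dots$, until $\|v\|\ge2\sigma$ or $\|v\|+\sigma\le\varepsilon$. Then put $\phi(x)=\|v\|+\sigma$.

**Lemma 2.2** If $\varepsilon>0$ or $F(x)\ne0$, this loop is finite and

$$\|F(x)\|\le\phi(x)\le\max\{3\|F(x)\|,\varepsilon\}. \tag{2.3}$$

If $\phi(x)<1$, its work is at most $C_\alpha\big(1+\beta(\max\{\phi(x),\varepsilon\})\big)^\alpha$, where $C_\alpha$ depends only on $\alpha$.

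**Proof** One of the tests holds as soon as $\sigma\le\max\{\|F(x)\|,\varepsilon\}/3$. If the first test holds, then $\|F(x)\|\ge\|v\|/2\ge\phi(x)/3$. If the second holds, then $\phi(x)\le\varepsilon$. Together with (1.1), this gives (2.3).

When $\phi(x)<1$, it follows that the last tolerance is at least $(\max\{\phi(x),\varepsilon\}/9)^2$. The numbers of digits in the earlier calls form a geometric progression, which proves the bound on the work. $\square$

## 3. The algorithm

**Algorithm**

**Initialization Step**

Choose $x_0\in\operatorname{int}(\Omega)$, a target $\varepsilon\in[0,1/2]$ and $M=2^p$ with an integer $p\ge1$. If $\varepsilon>0$, take $p\ge2$. Compute $\phi(x_0)$ and set $k=0$.

**Main Step**

1. If $\phi(x_k)\le\varepsilon$, stop. If $\phi(x_k)\ge1$, go to 5. If $\varepsilon=0$, put $\delta_k=\phi(x_k)$. If $\varepsilon>0$, let $\delta_k$ be the smallest of the numbers
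$$\varepsilon^{1/(M-1)^i},\qquad i=1,2,\dots, \tag{3.1}$$
that is at least $\phi(x_k)$.

2. Put $\delta=\delta_k$, $J=J(x_k,\delta)$ and $y_1=x_k$.

3. For $j=1,\dots,M-1$, put $r=r(j)$ and
$$v_j=\begin{cases}\tilde F(y_j,\delta^{2j}),& j=r,\\ v_{j-r}+D_{y_{2r},\,\delta^{2r}}(y_j-y_{j-r}),& j\ne r.\end{cases} \tag{3.2}$$
Find an inexact Levenberg-Marquardt step $d_j$ from $y_j$ with data $(v_j,J,\delta^2,\delta^{j+1})$, and put $y_{j+1}=y_j+d_j$.

4. Compute $\phi(y_M)$. If $\phi(y_M)\le\max\{\phi(x_k)/6,\varepsilon\}$, put $x_{k+1}=y_M$, keep this estimate as $\phi(x_{k+1})$, and go to 6.

5. Put $h=2^{-k-1}$. Find an inexact Levenberg-Marquardt step $d$ from $x_k$ with data $(\tilde F(x_k,h^2),J(x_k,h),1,h)$. Let $x_{k+1}$ minimize $\|\tilde F(\cdot,h^2)\|$ over the points $x_k+td$ with $t\in\{0,1,2^{-1},\dots,2^{-k}\}$. Compute $\phi(x_{k+1})$.

6. Increase $k$ by one and return to 1.

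**Remark 1** We refer to Steps 2 and 3 as a *cycle*. If $j\ne r$, then $j-r$ is a positive multiple of $2r$, so $y_{2r}$ is available in (3.2). All iterates and all points of calls are strictly feasible. For both choices of $\delta_k$,

$$\delta_k^{M-1}\le\phi(x_k)\le\delta_k<1. \tag{3.3}$$

**Remark 2** The matrix $J$ needs $n+1$ calls of tolerance $\delta^2$. The first line of (3.2) needs one call of each tolerance $\delta^{2^i}$, $1\le i\le p$. For each power of two $r\le M/4$, the second line is used $M/(2r)-1$ times, with tolerance $\delta^{4r}$ and one common base value. Hence a cycle makes at most

$$n+2\ \text{ calls of tolerance }\delta^2,\qquad 2^{1-i}M+1\ \text{ calls of tolerance }\delta^{2^i}\quad(2\le i\le p). \tag{3.4}$$

These numbers add up to $n+M+p-1$. For $M\ge4$, at most three calls of the cycle have the finest tolerance $\delta^M$.

**Remark 3** If $\varepsilon=0$ and $\phi$ is requested at an exact solution, the estimation loop stays at that solution. We exclude this case from the statements for $\varepsilon=0$. When exact values are available, one may simply take $\phi=\|F\|$ in Theorems 4.1 and 5.2, since their proofs use only (2.3).

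## 4. Global convergence

A point $\bar x\in\Omega$ is stationary for $\min_\Omega\frac12\|F\|^2$ if $F(\bar x)^TF'(\bar x)(x-\bar x)\ge0$ for all $x\in\Omega$.

**Theorem 4.1** Under Assumption 2.1, let $\varepsilon=0$. Then every accumulation point of $\{x_k\}$ is stationary.

**Proof** If $y_M$ is accepted in Step 4, then $\|F(x_{k+1})\|\le\|F(x_k)\|/2$ by (2.3). In Step 5,

$$\|F(x_{k+1})\|\le\|F(x_k+td)\|+2\cdot4^{-k-1} \tag{4.1}$$

for every trial value $t$, including $t=0$. Hence $\|F(x_k)\|$ has a limit $\phi^*$. If $\phi^*=0$, every accumulation point solves $(P)$. Otherwise Step 5 is used for all large $k$.

In the latter case, suppose that a subsequence tends to a nonstationary point $\bar x$. By Lemma 2.1, the vector $v$ and the matrix $J$ used in Step 5 tend along it to $F(\bar x)$ and $F'(\bar x)$. By (2.2), $\|d\|^2\le\|v\|^2+h^2$, so we may also assume $d\to\bar d$.

Passing to the limit in (2.2) shows that $\bar d$ minimizes $\|F(\bar x)+F'(\bar x)s\|^2+\|s\|^2$ over $\bar x+s\in\Omega$. Since $\bar x$ is not stationary, the minimum is less than $\|F(\bar x)\|^2$. Thus $F(\bar x)^TF'(\bar x)\bar d<0$, and $\|F(\bar x+t\bar d)\|<\phi^*$ for some $t=2^{-i}$. Taking limits in (4.1) with this $t$ gives a contradiction. $\square$

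## 5. Local convergence

**Assumption 5.1** There are $x^*\in X^*$ and $R,\kappa>0$ such that

$$\operatorname{dist}(x,X^*)\le\kappa\|F(x)\|\qquad\text{for all }x\in\Omega\cap B(x^*,R).$$

This follows from Assumption 5.5 of [16], because the stationarity measure used there is locally bounded by a multiple of $\|F(x)\|$.

Let $L$ bound both $\|F'\|$ and the Lipschitz constant of $F'$ on $\Omega\cap B(x^*,R)$. By *the data* we mean $n,M,L,\kappa,R,\rho$ and an upper bound for $\|c-x^*\|$.

**Lemma 5.1** Under Assumptions 2.1 and 5.1, there are $C,\bar\delta>0$, depending only on the data, with the following property. If $y_1\in\Omega\cap B(x^*,R/2)$, $0<\delta\le\bar\delta$ and $\|F(y_1)\|\le\delta$, then the cycle gives

$$\|y_M-y_1\|\le C\delta,\qquad\|F(y_M)\|\le C\delta^M .$$

**Proof** We prove by induction on $j$ that

$$\text{(a)}\ \ \|F(y_j)\|=O(\delta^j),\qquad\text{(b)}\ \ \|v_j-F(y_j)\|=O(\delta^{j+r(j)}),\qquad\text{(c)}\ \ \|d_j\|=O(\delta^j).$$

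There are at most $M$ stages, so the constants depend only on the data. Every point used below lies in $\Omega$ within $O(\delta)$ of $y_1$, and hence in $B(x^*,R)$ if $\bar\delta$ is small. For two such points $y,y'$, Lemma 2.1 gives

$$\|F(y')-F(y)-J(y'-y)\|=O(\delta)\|y'-y\|. \tag{5.1}$$

Statement (a) holds for $j=1$. Let $j<M$, and assume (a) for $j$ and (b), (c) for all smaller indices. Put $r=r(j)$.

If $j=r$, then (b) follows from (1.1). Otherwise $j-r\ge2r$ and $r(j-r)\ge2r$, so

$$\|v_{j-r}-F(y_{j-r})\|=O(\delta^{j+r}).$$

By (c), the vector $s=y_j-y_{j-r}$ has norm $O(\delta^{j-r})$, and both $y_j$ and $y_{j-r}$ are within $O(\delta^{2r})$ of $y_{2r}$. The Lipschitz continuity of $F'$ and Lemma 2.1 give

$$\|F(y_j)-F(y_{j-r})-F'(y_{2r})s\|=O(\delta^{j+r}),\qquad\|D_{y_{2r},\delta^{2r}}(s)-F'(y_{2r})s\|=O(\delta^{j+r}).$$

Adding the last three estimates proves (b). In particular, $\|v_j-F(y_j)\|=O(\delta^{j+1})$.

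Let $y_j+\bar d$ be a solution nearest to $y_j$. By (a) and Assumption 5.1, $\|\bar d\|=O(\delta^j)$. Then (5.1) gives $\|v_j+J\bar d\|=O(\delta^{j+1})$. Using $\bar d$ for comparison in (2.2), we obtain

$$\|v_j+Jd_j\|^2+\delta^2\|d_j\|^2=O(\delta^{2j+2}).$$

This proves (c). Finally, by (5.1),

$$\|F(y_{j+1})\|\le\|v_j+Jd_j\|+\|v_j-F(y_j)\|+O(\delta)\|d_j\|=O(\delta^{j+1}),$$

which is (a) for $j+1$. The lemma follows from (a) for $j=M$ and from (c). $\square$

We reduce $\bar\delta$ so that $\bar\delta\le1/2$, $18C\bar\delta\le1$ and $8C\bar\delta\le R$, and put

$$R_0=\min\{R/4,\ \bar\delta^{M-1}/(3L)\}.$$

**Theorem 5.2** Under Assumptions 2.1 and 5.1, suppose that $x_{k_0}\in B(x^*,R_0)$ for some $k_0$. Then Step 5 is not used for $k\ge k_0$. If $\varepsilon=0$, the sequence converges to some $\bar x\in X^*$, and for $k\ge k_0$,

$$\|x_{k+1}-\bar x\|\le C'\|x_k-\bar x\|^M,\qquad\operatorname{dist}(x_{k+1},X^*)\le C'\operatorname{dist}(x_k,X^*)^M,$$

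where $C'$ depends only on the data. In particular, this holds with $\bar x=x^*$ if $x^*$ is an accumulation point.

**Proof** If the algorithm does not stop at $k_0$, then $\phi(x_{k_0})\le3LR_0\le\bar\delta^{M-1}$ by (2.3). Hence $\delta_{k_0}\le\bar\delta$ by (3.3).

Suppose that $x_k\in B(x^*,R/2)$ and $\delta_k\le\bar\delta$. By Lemma 5.1 and (2.3),

$$\phi(y_M)\le\max\{3C\delta_k^M,\varepsilon\}\le\max\{\delta_k^{M-1}/6,\varepsilon\}.$$

By (3.3), $y_M$ is accepted. If the algorithm does not stop at $k+1$, then $\varepsilon<\phi(x_{k+1})\le\delta_k^{M-1}/6$. For $\varepsilon=0$ this gives $\delta_{k+1}\le\delta_k/6$. For $\varepsilon>0$ it shows that $\delta_k^{M-1}$ is one of the numbers (3.1), and that $\delta_{k+1}\le\delta_k^{M-1}$. In both cases

$$\delta_{k+1}\le\delta_k/2. \tag{5.2}$$

The steps from $k_0$ on therefore have total length at most $2C\bar\delta\le R/4$. The iterates stay in $B(x^*,R/2)$, and the argument can be repeated.

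Now let $\varepsilon=0$. By (5.2) and Lemma 5.1, the sequence converges to a solution $\bar x$, and $\|x_k-\bar x\|\le2C\delta_k$. Moreover,

$$\delta_{k+1}\le3C\delta_k^M,\qquad\delta_k\le3\|F(x_k)\|\le3L\operatorname{dist}(x_k,X^*)\le3L\|x_k-\bar x\|.$$

Together with $\operatorname{dist}(x_{k+1},X^*)\le\kappa\delta_{k+1}$, these inequalities give both estimates. $\square$

The choice $M=2$ gives quadratic convergence with no hypothesis on the generated matrices or steps. A choice of $M$ close to $n$ makes the total work small.

**Theorem 5.3** Under Assumptions 2.1 and 5.1, let $M$ be the least power of two with $M\ge\max\{n,4\}$. Let $x_0\in B(x^*,R_0)$ and $0<\varepsilon\le1/2$. Then the algorithm stops at a point $x\in\operatorname{int}(\Omega)$ with $\|F(x)\|\le\varepsilon$, and

$$\frac{W_\alpha}{\beta(\varepsilon)^\alpha}\le\begin{cases}K_\alpha,&\alpha>1,\\ 2\log_2n+K_1,&\alpha=1,\\ K_\alpha\,n^{1-\alpha},&0<\alpha<1,\end{cases}$$

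where $K_\alpha$ depends only on $\alpha$.

**Proof** By (5.2), the radii are distinct members of (3.1) and do not exceed $1/2$. There are finitely many such members, so the algorithm stops, and (2.3) bounds the final residual. Also,

$$\sum_k\beta(\delta_k)^\alpha\le\frac{\beta(\varepsilon)^\alpha}{(M-1)^\alpha-1}.$$

In the rest of the proof, the constants in $O(\cdot)$ depend only on $\alpha$. By (3.4), cycle $k$ has work at most $S_\alpha\beta(\delta_k)^\alpha$, where

$$S_\alpha=(n+2)2^\alpha+\sum_{i=2}^p(2^{1-i}M+1)2^{i\alpha}.$$

By Lemma 2.2 and (3.3), the work for $\phi(x_k)$ is $O(M^\alpha\beta(\delta_k)^\alpha)$ before the last iterate and $O(\beta(\varepsilon)^\alpha)$ at the last iterate. Step 5 is never used. Since $M\ge4$, we obtain

$$\frac{W_\alpha}{\beta(\varepsilon)^\alpha}\le\frac{S_\alpha}{(M-1)^\alpha-1}+O(1).$$

We have $n\le M\le4n$. Hence $S_\alpha=O(M^\alpha)$ for $\alpha>1$, and $S_\alpha=O(M)$ for $\alpha<1$. For $\alpha=1$ we have $S_1=2Mp+2n$, so

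$$\frac{S_1}{M-2}=2p+O(1)=2\log_2n+O(1).\qquad\square$$

**Remark 4** Suppose that every $v_j$ were evaluated directly, with tolerance $\delta^{j+1}$. A cycle would then request about $(2n+M^2/2)\beta(\delta)$ digits in order to deliver $M\beta(\delta)$ digits. The quotient $2n/M+M/2$ is at least $2\sqrt n$. The logarithmic bound is thus due to the second line of (3.2).

## 6. A lower bound for the work

In this section a *method* is any deterministic procedure that knows $\Omega$ and $\varepsilon$ and obtains information on $F$ only through calls. It may choose points and tolerances adaptively, use infeasible points, and store all answers.

We first construct a polyhedron on which two equations can hide a zero in $n$ independent directions. Let $n,q\ge2$, write $x=(t,u)\in\mathbf R\times\mathbf R^{n-1}$, and put

$$\mathcal K=\{(t,u)\mid u_i\ge|t|\text{ for all }i\},\qquad J_0x=\Big(t,\sum_iu_i,0,\dots,0\Big)\in\mathbf R^q.$$

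A *word* $\omega$ is a finite string of letters from $\{0,\dots,n\}$. Its length is $|\omega|$, and $\omega m$ is $\omega$ followed by the letter $m$.

**Lemma 6.1** Let $N\ge1$. There are $c_0,C_0>0$, depending only on $n$ and $N$, such that the following holds for all small $\lambda>0$. There are a polyhedron $\Omega\supset\mathcal K$ with at most $(n+1)^{N+1}$ inequalities and points $\xi_\omega\in\Omega$, $|\omega|\le N$, with $\xi_\emptyset=0$, such that:

(a) if $|\omega|=d-1<N$, then $\xi_{\omega0}=\xi_\omega$ and $\|\xi_{\omega m}-\xi_\omega\|\le C_0\lambda^d$ for all $m$;

(b) if $|\omega|=d-1<N$ and $H$ is a hyperplane, then $\operatorname{dist}(\xi_{\omega m},H)\ge c_0\lambda^d$ for some $m$;

(c) $\|x-\xi_\omega\|\le4\|J_0(x-\xi_\omega)\|$ for all $x\in\Omega$ and all $\omega$.

**Proof** Put $t_\omega=\sum_j\omega_j\lambda^j$, $\theta=(n+1)^{-N}$ and

$$\varphi_i(t)=\theta\sum_{|\omega'|<N}\max\{t-t_{\omega'i},0\},\qquad i=1,\dots,n-1.$$

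These functions are convex and piecewise linear. They vanish at $0$, and their Lipschitz constants $L_i$ satisfy $\sum_iL_i\le1$. Let

$$\Omega=\{(t,u)\mid u_i\ge\varphi_i(t)\text{ for all }i\},\qquad\xi_\omega=(t_\omega,\varphi(t_\omega)).$$

The inclusion $\mathcal K\subset\Omega$, the count of inequalities and (a) follow at once.

For (c), let $x\in\Omega$ and $x-\xi_\omega=(t',u')$. Then $u_i'\ge-L_i|t'|$, so $\sum_i|u_i'|\le\sum_iu_i'+2|t'|$. Hence

$$\|x-\xi_\omega\|\le3|t'|+\Big|\sum_iu_i'\Big|\le4\|J_0(x-\xi_\omega)\|.$$

For (b), put $z_m=\lambda^{-d}(\xi_{\omega(m+1)}-\xi_{\omega m})$ for $0\le m<n$. Each $z_m$ has first coordinate $1$ and norm at most $2$. For $1\le m<n$, the term of $\varphi_i$ with index $\omega'$ contributes

$$\theta\max\{1-\lambda^{-d}|t_{\omega'i}-t_{\omega m}|,\,0\}$$

to the $u_i$-coordinate of $z_m-z_{m-1}$. This equals $\theta$ if $\omega'i=\omega m$, and $\theta+O(\lambda)$ if $\omega'$ begins with $\omega m$. In all other cases the word $\omega'i$, padded with zeros, differs from $\omega m$ in one of the first $d$ letters, and the contribution is $O(\lambda)$.

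Let $\nu$ be the number of words of length less than $N$ that begin with $\omega m$. It does not depend on $m$. The $u$-parts of the vectors $z_m-z_{m-1}$ form the matrix $\theta(I+\nu\mathbf 1\mathbf 1^T)+O(\lambda)$, where $\mathbf 1$ is the vector of ones. Thus, for small $\lambda$,

$$\det(z_0,\dots,z_{n-1})=\theta^{n-1}(1+(n-1)\nu)+O(\lambda)\ge\theta^{n-1}/2.$$

The least singular value of $(z_0,\dots,z_{n-1})$ is therefore bounded below in terms of $n$ and $N$. For a suitable $c_0$, some $z_m$ has a component of length at least $2c_0$ normal to $H$. Then one of $\xi_{\omega m}$ and $\xi_{\omega(m+1)}$ satisfies (b). $\square$

If $q\ge n$, no special polyhedron is needed. For any $\Omega$ with $0\in\operatorname{int}(\Omega)$ and small $\lambda$, properties (a)–(c) hold with $J_0x=(x,0)$ and $\xi_\omega=\sum_j\lambda^je_{\omega_j}$, where $e_0=0$.

Fix $R_1>0$. Let $\mathcal F$ be the class of $C^\infty$ maps $F:\mathbf R^n\to\mathbf R^q$ with the following properties:

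* $\|F'\|\le2n$, and $F'$ has Lipschitz constant at most $1$;
* $F$ has a zero $\xi\in\Omega\cap B(0,R_1)$, and $\|x-\xi\|\le8\|F(x)\|$ for all $x\in\Omega$.

**Theorem 6.2** Let $n\ge2$, and let $\varepsilon>0$ be sufficiently small. Consider either of two cases:

(i) $q\ge n$, and $\Omega$ is any fixed polyhedron with $0\in\operatorname{int}(\Omega)$;

(ii) $q\ge2$, and $\Omega\supset\mathcal K$ is a suitable polyhedron depending on $n$ and $\varepsilon$, whose number of inequalities is bounded in terms of $n$.

Suppose that a deterministic method returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ for every $F\in\mathcal F$ and all answers satisfying (1.1). Then, for some $F\in\mathcal F$ and some such answers,

$$W_1\ge(2\log_2n-7)\,\beta(\varepsilon),\qquad W_\alpha\ge\beta(\varepsilon)^\alpha\sum_{k=2}^{n+2}k^{-\alpha}\quad\text{for all }\alpha>0.$$

**Proof** Put

$$G=4(n+2),\quad T=nG+1,\quad N=(T+1)(G+1),\quad\lambda=\varepsilon^{1/N},\quad\delta=\lambda^{T+1},$$

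so that $\varepsilon=\delta^{G+1}$. Take $J_0$ and the points $\xi_\omega$ as above. In case (ii), take $\Omega$ from Lemma 6.1. The constants in $O(\cdot)$ below depend only on $n$.

*Step 1: the adversary.* The adversary maintains a map $F$ and a zero $\xi=\xi_\omega$ of it. Initially $F(x)=J_0x$ and $\xi=0$.

For $g\in\{1,\dots,G\}$, a call is *$g$-fine* if its tolerance is less than $\delta^{2g}$. Let $H_g$ be the affine hull of the points of the $g$-fine calls answered so far. The index $g$ is *open* as long as there are at most $n$ such calls. The adversary also keeps nondecreasing integers $s_g$, initially $s_g=g$, and the nondecreasing quantity

$$a=\min\{s_g+g\mid g\text{ is open}\},\qquad\min\emptyset=\infty. \tag{6.1}$$

The *position* of a call is the value of $a$ just before it.

Suppose that a call has position $a\le G$ and is $g$-fine for some indices $g$ that remain open after it. For the least of these indices, the points of the $g$-fine calls, including the new one, number at most $n$. They therefore lie in a hyperplane $H$, which contains the updated hull $H_g$ for each of these indices. The adversary makes a *move away from $H$*, described in Step 2, and then replaces $s_g$ by $\max\{s_g,a\}$ for each of these indices. Other calls cause no move. Every call is answered, after the move if there is one, by the exact value of the current $F$.

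If the method returns a point while $a\le G$, the adversary makes a last move away from a hyperplane through that point. Once $a>G$, the map is no longer changed. There are at most $nG+1=T$ moves.

*Step 2: a move.* In this step, $a$, $s_g$, $H_g$ and openness refer to the state before the current call. The $j$th move has depth $d=(T+1)a+j$, so that $\lambda^d=\delta^a\lambda^j$. The depths increase strictly and are at most $N-1$. Pad $\omega$ with zeros to length $d-1$. By (a) and (b), we can choose $\xi'=\xi_{\omega m}$ with

$$\|\xi'-\xi\|\le C_0\delta^a\lambda^j,\qquad\operatorname{dist}(\xi',H)\ge c_0\delta^a\lambda^j. \tag{6.2}$$

Before the $j$th move, every open $g$ satisfies

$$\min\{\delta^g,\operatorname{dist}(\xi,H_g)\}\ge c_1\delta^{s_g}\lambda^{j-1},\qquad c_1=\min\{1,c_0/2\}, \tag{6.3}$$

where the distance to the empty set is infinite. Indeed, $s_g\ge g$. If $H_g\ne\emptyset$, the last $g$-fine call caused a move $j'<j$ at a position $a'\le s_g$. That move put the zero at distance at least $c_0\delta^{a'}\lambda^{j'}$ from $H_g$. The later moves are deeper, and displace the zero by at most $TC_0\delta^{a'}\lambda^{j'+1}$ in total. This proves (6.3) for small $\lambda$.

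Choose $g$ attaining the minimum in (6.1), and put $\Delta=\delta^g$. If $\operatorname{dist}(\xi,H_g)\ge\Delta$, let $\ell\equiv\Delta$. Otherwise let $\ell$ be an affine function with unit gradient that vanishes on $H_g$ and has $\ell(\xi)=\operatorname{dist}(\xi,H_g)$. Let $\chi$ be a fixed $C^\infty$ function with $\chi(0)=1$ that vanishes outside the open unit ball, and put

$$w(x)=\chi\big((x-\xi)/\Delta\big)\,\ell(x).$$

Then $w$ vanishes on $H_g$, and on all of $\mathbf R^n$,

$$|w|=O(\Delta),\qquad\|\nabla w\|=O(1),\qquad\|\nabla^2w\|=O(1/\Delta).$$

The value $w(\xi)$ is the left side of (6.3). Since $a=s_g+g$, (6.2) gives $\|\xi'-\xi\|=O(\lambda\Delta)\,w(\xi)$. In particular, $w(\xi')\ge w(\xi)/2$. The move replaces $\xi$ by $\xi'$ and $F$ by

$$F-\frac{w}{w(\xi')}\,F(\xi'),$$

which vanishes at $\xi'$.

As long as $\|F'\|\le2n$, we have $\|F(\xi')\|/w(\xi')=O(\lambda\Delta)$. The change in $F$ is then $O(\lambda\Delta^2)$, and the changes in its first and second derivatives are $O(\lambda)$. The change is zero at every earlier $g$-fine call. Every other earlier call has tolerance $\sigma\ge\Delta^2$, so the change there is $O(\lambda)\sigma$.

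*Step 3: consistency.* There are at most $T$ moves. By induction, for small $\lambda$, every map constructed satisfies $\|F'-J_0\|\le1/8$, hence $\|F'\|\le2n$, and $F'$ has Lipschitz constant at most $1$. Also $\|\xi\|=O(\lambda)$, and by (c),

$$\|F(x)\|\ge\|J_0(x-\xi)\|-\tfrac18\|x-\xi\|\ge\tfrac18\|x-\xi\|\qquad(x\in\Omega).$$

So the final map belongs to $\mathcal F$. By Step 2, all answers satisfy (1.1) for this map, and the method therefore terminates.

If it returned $x$ while $a\le G$, the last move would give $\|F(x)\|\ge c_0\lambda^{N-1}/8>\varepsilon$. Hence $a$ exceeds $G$ at some time.

*Step 4: counting.* Consider the calls made up to that time, and order them by increasing tolerance. For $1\le k\le n+1$, let $g_k$ be the least $g$ for which the $k$th call is not $g$-fine. Put $g_k=G+1$ if there is no such $g$, and $g_k=1$ if there is no $k$th call. The sequence $g_k$ is nonincreasing, and the $k$th call requests at least

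$$2(g_k-1)\beta(\delta)=\frac{2(g_k-1)}{G+1}\,\beta(\varepsilon) \tag{6.4}$$

digits.

We claim that, if $g_k\le G$, the positions of the first $k-1$ calls cut $[g_k,G]$ into pieces of length at most $g_k$. Put $g=g_k$. All $g$-fine calls are among the first $k-1\le n$, so $g$ stays open. The number $s_g$ starts at $g$. Each change replaces it by the position of a $g$-fine call, which is at most $s_g+g$ by (6.1). At the end $s_g+g>G$. This proves the claim.

There are at most $k$ pieces, so $(k+1)g_k\ge G$. This also holds if $g_k>G$. Since $k+1\le G/4$, it gives $g_k-1\ge3G/(4(k+1))$. Thus the $k$th call exists, and by (6.4) it requests at least $\beta(\varepsilon)/(k+1)$ digits. This is the bound on $W_\alpha$.

For the bound on $W_1$, let $m\ge1$ and $2m-1\le n+1$. If $g_m\le G$, the positions of the first $m-1$ calls cut $[g_m,G]$ into pieces of lengths $l_1\ge\dots\ge l_m\ge0$. The next $i-1$ positions leave one of the $i$ longest pieces uncut. Since $[g_m,G]\subset[g_{m+i-1},G]$, the claim gives $g_{m+i-1}\ge l_i$. Summing over $i$, we obtain

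$$\sum_{k=m}^{2m-1}g_k\ge G-g_m. \tag{6.5}$$

This inequality is trivial if $g_m>G$.

Put $P=\lfloor\log_2(n+2)\rfloor$ and

$$\gamma_i=\frac1G\sum_{k=2^i}^{2^{i+1}-1}g_k,\qquad0\le i<P.$$

By monotonicity, $g_{2^i}\le2^{1-i}G\gamma_{i-1}$ for $i\ge1$. Hence (6.5) gives

$$\gamma_i+2^{1-i}\gamma_{i-1}\ge1,\qquad1\le i<P.$$

Multiply the $i$th inequality by $1-2^{-i}$ and add. Each $\gamma_i$ receives a coefficient of at most one, so $\sum_i\gamma_i\ge P-2$. By (6.4),

$$W_1\ge\frac{2\big((P-2)G-(n+1)\big)}{G+1}\,\beta(\varepsilon)\ge(2P-5)\beta(\varepsilon)\ge(2\log_2n-7)\beta(\varepsilon).\qquad\square$$

**Remark 5** Theorem 5.3 applies uniformly to $\mathcal F$ when $R_1$ is small, so the upper and lower bounds concern the same problems. In case (ii), take $c=(0,3,\dots,3)$, $\rho=R=1$ and $R_1\le1$. Then $R_0$ depends only on $n$. It suffices to take $R_1\le R_0/2$ and $x_0\in\operatorname{int}(\mathcal K)\cap B(0,R_0/2)$. In case (i), take $c=x_0=0$ and a fixed admissible $\rho$.

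## 7. Final conclusions

Under a locally Lipschitz Jacobian and a local error bound on the feasible set, problem $(P)$ can be solved locally with arbitrarily high Q-order from approximate function values at strictly feasible points. For $n,q\ge2$ and small $\varepsilon$, the least total number of digits that a deterministic method must request, in the worst case over the local problems of Section 6, is

$$(2\log_2n+O(1))\log_2(1/\varepsilon).$$

The proposed method attains this value, and it is optimal up to a constant factor for every other power cost.

The neighborhood in Theorem 5.3 may shrink as $n$ grows, and the arithmetic spent on the subproblems is not counted. We have not treated randomized methods, and no numerical experiments are reported.
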